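# Error-free learning in high-dimensional chaotic systems: a lower bound under entrainment and its failure under chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

FORCE training teaches a recurrent network a signal while keeping the output close to the target from the start. It is usually run where the feedback suppresses chaos. Fournier and Urbani observed that, in their quadratic random model, first-order FORCE can be tuned to make no training error at all. We ask whether a network can learn in this way, working in continuous time and in the infinite-size limit of that model.

We first prove a lower bound. Suppose that a nonconstant analytic periodic target entrains the network to a stable cycle. Then, outside a discrete set of starting times, every rule that moves bounded readout weights along the current activity accumulates a fixed amount of error over training and one test period. Keeping the error below $\varepsilon$ therefore takes a training time of order at least $1/\varepsilon$.

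We then show that persistent chaos removes this obstruction. If trial-to-trial fluctuations survive and decorrelate at least as a power law, the error-free rule learns every sufficiently regular target that a fixed readout can represent: the error on any fixed test window tends to zero. Both cases occur at every positive coupling strength. The same two-output circular motion is learned without training error at small amplitude, where the network stays chaotic, and obeys the lower bound at large amplitude, where it is entrained.

## I. Introduction

Large random recurrent networks generate chaotic activity [2], and a strong periodic input can replace this activity by a stable cycle [3]. Much of reservoir computing is built on the second fact. Once the network has forgotten its initial condition, a linear readout can be fitted to a reproducible trajectory. The FORCE algorithm of Sussillo and Abbott [4] does this online. It holds the output so close to the target that the feedback loop entrains the network while the weights are still changing.

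Fournier and Urbani [1] introduced a model with random quadratic interactions in which the dynamical mean field theory (DMFT) of this procedure closes. They considered two algorithms. FORCE-II is recursive least squares and needs an $N\times N$ matrix. FORCE-I is local: each weight changes by its presynaptic activity times one global scalar. They noticed that a particular learning rate makes the training error of FORCE-I exactly zero. Their numerical study then concentrated on FORCE-II, since FORCE-I was known empirically to handle only simple tasks.

This leaves open how far the local algorithm can be improved. Can some choice of the global scalar learn a periodic signal with negligible training error? We show that the answer depends on the dynamical phase, and that the entrained phase is the unfavorable one. Our results concern the model of [1] in continuous time, with $N\to\infty$ taken first.

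1. *Entrainment forces errors* (Theorem 1). Let a nonconstant analytic periodic target entrain the network. Outside a discrete set of starting times, every local rule with bounded weights makes a total error at least $c>0$ during training and one test period. The constant does not depend on the training time, and the rule may know the couplings and the whole target.

2. *Chaos allows learning without errors* (Theorem 2). Suppose instead that chaotic fluctuations persist and decorrelate at least as a power law. Then error-free FORCE-I learns every regular target that a fixed readout can represent, in the sense that the error on each fixed test window tends to zero.

3. *Both cases occur* (Theorem 3). For two readouts with orthogonal feedback vectors, we verify the first set of hypotheses for circular motion of large amplitude, and the second for the same motion at small amplitude. We also construct periodic targets covered by Theorem 2 in the single-readout setting of [1].

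The mechanism is geometric. A local rule that makes no error can only rotate the difference between the current weights and a correct readout. On a cycle, this difference keeps coming back into view. A chaotic trajectory in infinite dimension can leave it behind in directions that are never visited again.

Several earlier results are close to ours. Sondhi and Mitra [5] showed that continuous-time adaptive filters with a prescribed finite-dimensional input converge slowly at large gain. Theorem 1 covers all local rules and includes the effect of their errors on the network. In discrete time, error-free FORCE-I is Kaczmarz's algorithm, whose norm convergence on stationary sequences was characterized by Kwapień and Mycielski [6]. In continuous time the distance between two solutions is conserved, so Theorem 2 needs a different argument. Analyses of trained feedback loops such as [7, 8] work with a non-chaotic driven network. Structured outputs are known to coexist with chaos for prescribed low-rank couplings [9]. We know of no earlier result in which chaos removes a lower bound valid for a whole class of learning rules.

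To verify the hypotheses of Theorem 2, we prove that the undriven DMFT converges to its stationary chaotic solution and stays close to it for all time under weak input. That solution was computed in [10, 11]. The convergence theorems we know for related two-time equations, such as [12], use strong thermal noise, which is absent here.

Sec. II defines the model and the training protocol. Sec. III proves the lower bound and Sec. IV treats the chaotic phase. Sec. V constructs the examples, and Sec. VI discusses what remains open.

## II. The model and its infinite-size limit

### A. The dynamical system

Give $\mathbb R^N$ the scalar product $\langle a,b\rangle=a\cdot b/N$. The confined model of [1], with $k$ readouts, is

$$
\dot x=-\mu(t)\,x+\gamma B(x,x)+\sum_{l=1}^k z_l(t)\,e_l,\qquad \mu=|x|^2,\qquad z_l=\langle w_l,x\rangle . \tag{1}
$$

Here $B=B_N$ is given by $B_N(a,b)_i=(\sqrt2N)^{-1}\sum_{j,j'}J_i^{jj'}a_jb_{j'}$, where the $J_i$ are independent GOE matrices with unit off-diagonal variance. The coupling $\gamma>0$ equals $\sqrt{3/2}\,g$ in the notation of [1]. The entries of $x(0)$ are independent centered Gaussians of variance $\tilde C>0$, independent of $J$.

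The feedback vectors $e_l$ are deterministic and orthonormal, and we identify $z\in\mathbb R^k$ with $\sum_l z_le_l$. The main setting of [1] is $k=1$ and $e_1=(1,\dots,1)$. Throughout, $K$ and $c$ denote positive constants that may change from line to line.

### B. A Hilbert space for the mean field theory

Let $\mathcal H_0$ be spanned by orthogonal vectors $x_0,e_1,\dots,e_k$, with $|x_0|^2=\tilde C$ and $|e_l|=1$. Define the increasing spaces $\mathcal H_{d+1}=\mathcal H_0\oplus\mathrm{Sym}^2\mathcal H_d$, and let $\mathcal H$ be the completion of their union. Let $B(a,b)$ be the symmetric tensor product. It is orthogonal to $\mathcal H_0$ and satisfies

$$
\langle B(a,b),B(a',b')\rangle=\tfrac12\big(\langle a,a'\rangle\langle b,b'\rangle+\langle a,b'\rangle\langle b,a'\rangle\big). \tag{2}
$$

In particular $|B(a,b)|\le|a||b|$. Similar tensor representations underlie signature kernels [13].

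**From now on, Eq. (1) is an equation in $\mathcal H$ with $x(0)=x_0$.** Bounded inputs give bounded solutions, because $\frac{d}{dt}|x|\le-|x|^3+\gamma|x|^2+|z|$.

Set $C(t,s)=\langle x(t),x(s)\rangle$ and $R(t,s)=\exp(-\int_s^t\mu)$. Since $\langle x_0,x(t)\rangle=\tilde C R(t,0)$, the state never vanishes. Variation of constants gives

$$
C(t,s)=\tilde C R(t,0)R(s,0)+\int_0^t\!\!\int_0^s R(t,t')R(s,s')\big[\gamma^2C(t',s')^2+z(t')\cdot z(s')\big]\,ds'dt' . \tag{3}
$$

This is the continuous-time DMFT equation of [1] in integrated form.

### C. Local learning rules

Let $f:[0,\infty)\to\mathbb R^k$ be a $C^1$ target, and let $x^f$ solve Eq. (1) with $z$ replaced by $f$. Before a starting time $t_0\ge0$, the network receives $f$ directly and the weights are zero. At $t_0$ the loop is closed. Training stops at a halting time $t_h$, after which the network runs with frozen weights for a test time $T$. For periodic targets, $T$ is the period.

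We call the training *local* if

$$
w_l(t)=\int_{[t_0,t]}x(s)\,d\Lambda_l(s) \tag{4}
$$

for some finite signed measures $\Lambda_l$ on $[t_0,t_h]$. We put no restriction on how they are chosen. The class includes FORCE-I with any schedule of learning rates, applied continuously or at discrete instants. The *total error* is

$$
\mathcal E=\int_{t_0}^{t_h+T}|z(t)-f(t)|\,dt .
$$

The error-free FORCE-I rule of [1] has learning rate $1/C(t,t)$. In continuous time it reads

$$
w_l(t_0)=\frac{f_l(t_0)\,x^f(t_0)}{|x^f(t_0)|^2},\qquad \dot w_l=\kappa_l\,x^f,\qquad \kappa_l=\frac{\dot f_l-\langle w_l,\dot x^f\rangle}{|x^f|^2}. \tag{5}
$$

It gives $z=f$ and $x=x^f$ throughout training. We write $w^f=(w^f_1,\dots,w^f_k)$ for the solution of Eq. (5), continued without halting.

**Lemma 1.** *Under rule (5), with $t_0$, $t_h$ and $T$ fixed, the correlation function and outputs of the size-$N$ system converge to those of the system in $\mathcal H$. The convergence is in probability, uniformly up to time $t_h+T$.*

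*Proof.* Define a linear map $\iota:\bigcup_d\mathcal H_d\to\mathbb R^N$ by $\iota x_0=x(0)$, $\iota e_l=e_l$ and $\iota B(a,b)=B_N(\iota a,\iota b)$. We use Gaussian conditioning, as in [14]. The restriction of $\iota$ to $\mathcal H_d$ reveals $B_N$ only on $\mathrm{Sym}^2(\iota\mathcal H_{d-1})$. Conditionally on this, $B_N$ maps orthonormal tensors orthogonal to that subspace to independent standard Gaussian vectors. By induction and the law of large numbers, $\iota$ is asymptotically isometric on each $\mathcal H_d$.

A union bound over nets gives $|B_N(a,b)|\le K|a||b|$ for all $a,b$, with probability tending to one. The equations for $(x,w)$ are therefore Lipschitz, uniformly in $N$, on bounded sets away from $x=0$. The trajectory in $\mathcal H$ is precompact and stays away from $x=0$. Its projection on $\mathcal H_d$, mapped by $\iota$, solves the size-$N$ equations up to a residual that vanishes as $N\to\infty$ and then $d\to\infty$. Gronwall's inequality finishes the proof. ∎

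### D. Entrainment, chaos and realizable targets

Let $\Pi$ be the orthogonal projection on the closed subspace generated from $e_1,\dots,e_k$ by $B$. Then $\Pi x_0=0$ and $\Pi B(a,b)=B(\Pi a,\Pi b)$. Put

$$
p=\Pi x^f,\qquad y=x^f-p,\qquad Y(t,s)=\langle y(t),y(s)\rangle .
$$

A second run from an independent initial condition is described by adding another orthogonal vector to $\mathcal H_0$. It has the same $p$ and an orthogonal $y$. Thus $Y$ is the correlation function of the trial-to-trial fluctuations.

- A $T$-periodic target *entrains* the network if $x^f-\bar x\to0$ for a $T$-periodic solution $\bar x$ of the driven equation whose linearization is exponentially stable.
- *Chaos persists* under $f$ if $\liminf_{t\to\infty}Y(t,t)>0$ and $|Y(t,s)|\le K(1+|t-s|)^{-\beta}$ for some $\beta>0$.
- The target is *realizable* if there are $w_l^*\in\mathcal H$ with $\int_0^\infty|f_l-\langle w_l^*,x^f\rangle|\,dt<\infty$ for every $l$.

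## III. Local learning in the entrained phase

### A. Local rules as parallel transport

Let $u=x/|x|$. Consider any path $a(t)$ whose increments are along $x(t)$, as in Eq. (4). Write $a=\phi u+v$ with $v\perp u$. The increments of $a$ drop out of the equation for $v$. Hence $v$ is absolutely continuous even when $a$ jumps, and

$$
\dot v=\Omega v-\phi\,\dot u,\qquad \Omega b=\langle u,b\rangle\dot u-\langle\dot u,b\rangle u . \tag{6}
$$

The operator $\Omega$ is antisymmetric. It generates parallel transport on the sphere, familiar from the adiabatic theorem [15]. Therefore, for $s\le t$,

$$
|a(t)|\le|\phi(t)|+|a(s)|+\int_s^t|\phi|\,|\dot u| . \tag{7}
$$

We record two consequences. First, two weight paths that both produce $f$ exactly along $x^f$ stay at a constant distance. Second, if $f$ is bounded and realizable and $\inf|x^f|>0$, then $w^f$ is bounded. For the latter, apply Eq. (7) to $a=w_l^f-w_l^*$.

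### B. The lower bound

**Theorem 1.** *Let $f$ be a nonconstant, real-analytic, $T$-periodic target that entrains the network. There is a set of starting times, finite in every bounded interval, outside which the following holds. For every $M$ there is $c>0$ such that every local training with $\sup|w|\le M$ satisfies*

$$
\mathcal E\ge c,
$$

*whatever the halting time. If $f$ is realizable, the assumption $\sup|w|\le M$ can be replaced by $\sup|z|\le M$.*

In particular, if $|z-f|\le\varepsilon$ during training and test, then $t_h-t_0\ge c/\varepsilon-T$. For realizable targets, the test error of the error-free rule stays bounded away from zero however long one trains.

*Proof.* **Step 1: the driven orbit.** Choose $l$ with $f_l\not\equiv0$, and set $m=\langle e_l,\bar x\rangle$ and $n=\langle B(e_l,e_l),\bar x\rangle$. Then

$$
\dot m+|\bar x|^2m=f_l,\qquad \dot n+|\bar x|^2n=\gamma m^2 .
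$$

The first equation gives $m\not\equiv0$. The second, with periodicity, gives $n>0$. So $\bar x$ never vanishes and $\inf|x^f|>0$.

By exponential stability, $|x^f-\bar x|\le Ke^{-ct}$, and the linearization along $x^f$ is also exponentially stable. Variation of constants then shows that, whenever $\mathcal E$ is below a fixed constant,

$$
\sup|x-x^f|+\int|x-x^f|+\int|\dot x-\dot x^f|\le K\mathcal E\quad\text{on }[t_0,t_h+T], \tag{8}
$$

with $K$ independent of $t_h$.

**Step 2: an almost conserved quantity.** Let $\mathcal W$ be the affine space of solutions on $[0,\infty)$ of the differential equation in (5) with $\langle w_l,x^f\rangle=f_l$. For $w\in\mathcal W$ set

$$
\mathrm{osc}_w(t)=\max_{0\le\tau\le T}|w(t+\tau)-w(t)| .
$$

We claim that if $\liminf_{t\to\infty}\mathrm{osc}_w(t)=0$, then $w$ converges to a limit $\bar w$ such that

$$
\langle\bar w_l,\bar x(t)\rangle=f_l(t)\ \text{ for all }t,\qquad |w(t_0)-\bar w|\le Ke^{-ct_0}. \tag{9}
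$$

Here $K$ depends on $w$ and $t_0$ only through a bound on $|w(t_0)|$.

By Eq. (7), $|w(t)|+|\kappa(t)|\le K(1+t)$ for $t\ge t_0$. Put $\Delta(t)=w_l(t+T)-w_l(t)$ and $\xi(t)=x^f(t)-x^f(t+T)$. Periodicity of $f$ gives

$$
\langle\Delta(t),x^f(t+T)\rangle=\langle w_l(t),\xi(t)\rangle,\qquad \langle\Delta(t),x^f(t)\rangle=\langle w_l(t+T),\xi(t)\rangle .
$$

Since $\dot\Delta=\kappa_l(t+T)x^f(t+T)-\kappa_l(t)x^f(t)$, it follows that

$$
\Big|\frac{d}{dt}|\Delta|^2\Big|\le K(1+t)^2e^{-ct}.
$$

By assumption $\liminf|\Delta|=0$. Integrating from infinity gives $|\Delta(t)|\le Ke^{-ct}$ for $t\ge t_0$. Thus $w(t)$ is within $Ke^{-ct}$ of the periodic function $\bar w(t)=\lim_jw(t+jT)$. This function is constant because $\liminf\mathrm{osc}_w=0$, which proves the claim.

The set $\mathcal S=\{w\in\mathcal W:\liminf\mathrm{osc}_w=0\}$ therefore equals $\{w\in\mathcal W:\lim\mathrm{osc}_w=0\}$, which is affine or empty. It is closed because distances in $\mathcal W$ are conserved.

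**Step 3: the error-free weights keep moving.** Continue $w^f$ backward to time zero, so that it is an element of $\mathcal W$. Since $f$ and $x^f$ are analytic, this element depends analytically on $t_0$.

Suppose that the starting times with $w^f\in\mathcal S$ have a finite accumulation point. Applying the linear functionals that define $\mathcal S$, we get $w^f\in\mathcal S$ for every $t_0$. Take $t_0=s+jT$ and let $j\to\infty$ in Eqs. (5) and (9). This yields

$$
f(t)=f(s)\,\frac{\langle\bar x(s),\bar x(t)\rangle}{|\bar x(s)|^2}\qquad\text{for all }s,t .
$$

Fix $s$ with $f(s)\ne0$. The same identity with $s$ and $t$ exchanged forces equality in the Cauchy–Schwarz inequality. Hence $\bar x(t)=r(t)b$ and $f(t)=r(t)f(s)$, where $b=\bar x(s)$ and $r$ never vanishes. Eq. (1) becomes

$$
(\dot r+|\bar x|^2r)\,b=\gamma r^2B(b,b)+r\,f(s).
$$

The vectors $B(b,b)$ and $f(s)$ are nonzero and orthogonal. The right side can stay on one line only if $r$ is constant, and this would make $f$ constant.

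So $w^f\notin\mathcal S$ outside a locally finite set of starting times. Fix such a $t_0$. The continuous function $\mathrm{osc}_{w^f}$ has no zero, since analyticity would otherwise make $w^f$ constant. Therefore

$$
\inf_{t\ge t_0}\mathrm{osc}_{w^f}(t)>0. \tag{10}
$$

**Step 4: comparison with an arbitrary local rule.** We may assume that $\mathcal E$ is small enough for Eq. (8) to hold and for $|x|$ to stay bounded below. Under either hypothesis, $z$ is bounded. Apply Eq. (6) to $w_l$ and to $w_l^f$, whose transverse parts $v$ and $v^f$ both vanish at $t_0$. By Eq. (8),

$$
\int\|\Omega-\Omega^f\|+\int|\phi\dot u-\phi^f\dot u^f|\le K\mathcal E .
$$

Moreover,

$$
\Omega v-\Omega^fv^f=\Omega^f(v-v^f)+(\Omega-\Omega^f)v=\Omega(v-v^f)+(\Omega-\Omega^f)v^f .
$$

Use the first form if $|w|\le M$. Use the second if $f$ is realizable, in which case $w^f$ is bounded. Antisymmetry gives $|v-v^f|\le K\mathcal E$, with no growth in time. In both cases $w^f$ is bounded, hence Lipschitz, on $[t_0,t_h+T]$, and

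$$
|w(t)-w^f(t)|\le K\big(\mathcal E+|z(t)-f(t)|\big).
$$

During the test $w$ is constant, so

$$
\int_{t_h}^{t_h+T}|w^f(t)-w(t_h)|\,dt\le K\mathcal E .
$$

By Eq. (10) and the Lipschitz bound, the left side is at least a positive constant independent of $t_h$. ∎

### C. The role of the time step

The algorithm of [1] uses a finite step $dt$, and this supplies a weak dissipation. Take $k=1$. Suppose that the discrete trajectory and the target are exactly periodic, with $T/dt$ steps per period. Suppose also that consecutive states make an angle at most $\alpha\,dt\le1$.

Each error-free update projects $w$ on the hyperplane $\langle w,x\rangle=f$. So $\Delta(t)=w(t+T)-w(t)$ is orthogonal to $x(t)$, and is next projected on $x(t+dt)^\perp$. Its norm is multiplied by a factor between $\cos(\alpha\,dt)\ge e^{-\alpha^2dt^2}$ and $1$. If an exact readout $w^*$ exists, Pythagoras' theorem bounds the sum of all squared updates by $|w(t_0)-w^*|^2$. With Cauchy–Schwarz over each period, this gives, for $t-t_0$ a positive multiple of $T$,

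$$
e^{-\alpha^2(t-t_0)\,dt}\,|\Delta(t_0)|\ \le\ |\Delta(t)|\ \le\ \frac{T\,|w(t_0)-w^*|}{\sqrt{(t-t_0)\,dt}} .
$$

A weight change of order one per period thus dies out on the time scale $1/dt$.

## IV. Error-free learning in the chaotic phase

We will use Titchmarsh's convolution theorem [16] in the following form. If $F$ and $G$ are integrable, compactly supported and not almost everywhere zero, then

$$
\sup\operatorname{supp}(F*G)=\sup\operatorname{supp}F+\sup\operatorname{supp}G .
$$

Our use of it is modeled on its classical connection with cyclic vectors of the Volterra operator [17].

**Theorem 2.** *Let $f$ be bounded, with bounded Lipschitz derivative. Assume that $f$ is realizable and that chaos persists under $f$. Then, for every $t_0\ge0$, the error-free weights are bounded and $\dot w^f(t)\to0$. For every fixed $T$,*

$$
\lim_{t_h\to\infty}\ \max_{t_h\le t\le t_h+T}|z(t)-f(t)|=0 .
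$$

*In particular, $\mathcal E\to0$.*

The target need not be periodic, and the DMFT need not become stationary. By Lemma 1, the conclusion on the error also holds for the finite network, in probability, if $N\to\infty$ before $t_h\to\infty$.

*Proof.* Since $\mu\ge Y(t,t)$ and $\mu$ never vanishes, we have $\mu\ge\mu_->0$ along $x^f$. By Sec. III A, $w^f$ is bounded. Eq. (5) then shows that each $\kappa=\kappa_l$ is bounded and Lipschitz. We prove that $\kappa(t)\to0$.

Take any sequence $s_n\to\infty$. Along a subsequence, the functions $\kappa(s_n+t)$, $\mu(s_n+t)$ and $Y(s_n+t,s_n)$ converge locally uniformly. Call the limits $\tilde\kappa$, $\tilde\mu$ and $q_0$, and set $\tilde R(t,s)=\exp(-\int_s^t\tilde\mu)$. We have $q_0(0)>0$. It suffices to show that $\tilde\kappa(0)=0$.

**Step 1: readouts localized in time.** Call $q$ a *profile of exponent* $\beta'>0$ if there are bounded vectors $a_n\in\mathcal H$, tending weakly to zero, such that

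$$
\langle a_n,x^f(s_n+t)\rangle\to q(t),\qquad |\langle a_n,x^f(s_n+t)\rangle|\le K(1+|t|)^{-\beta'}\quad(t\ge-s_n).
$$

The vectors $y(s_n)$ tend weakly to zero, because their overlap with each $y(t)$ tends to zero. Hence $q_0$ is a profile of exponent $\beta$.

By Eqs. (1) and (2),

$$
\langle B(a,b),x^f(t)\rangle=\gamma\int_0^tR(t,s)\langle a,x^f(s)\rangle\langle b,x^f(s)\rangle\,ds .
$$

Eq. (2) also shows that $B(a_n,b_n)$ tends weakly to zero when $a_n$ and $b_n$ do. By dominated convergence, profiles are closed under the product

$$
(q\star q')(t)=\int_{-\infty}^t\tilde R(t,s)\,q(s)\,q'(s)\,ds,
$$

and their exponents add.

Every profile $q$ of exponent greater than one satisfies

$$
\int_{\mathbb R}\tilde\kappa\,q=0. \tag{11}
$$

To see this, let $w_\infty$ be any weak limit point of $w_l^f(t)$. Since $\dot w_l^f=\kappa x^f$,

$$
\int_{t_0}^\infty\kappa(t)\langle a_n,x^f(t)\rangle\,dt=\langle a_n,w_\infty-w_l^f(t_0)\rangle\to0,
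$$

and dominated convergence gives Eq. (11).

**Step 2: the profiles determine $\tilde\kappa(0)$.** Square $q_0$ repeatedly under $\star$, at least once, until the exponent exceeds one. Call the result $q$. It is continuous, nonnegative and integrable. It is positive exactly on $(t_-,\infty)$, where $t_-=\inf\{t:q_0(t)\ne0\}\in[-\infty,0)$. Thus $\sigma(t)=\int_{-\infty}^tq$ maps $(t_-,\infty)$ increasingly onto a bounded interval $(0,L)$.

Multiplying $q\star q$ by $q$ another $j$ times produces the profile

$$
\int_{-\infty}^t\tilde R(t,s)\,\frac{(\sigma(t)-\sigma(s))^j}{j!}\,q(s)^2\,ds .
$$

Eq. (11) therefore gives

$$
\iint_{s<t}\tilde\kappa(t)\,\tilde R(t,s)\,q(s)^2\,(\sigma(t)-\sigma(s))^j\,ds\,dt=0\qquad(j\ge0), \tag{12}
$$

and these integrals converge absolutely.

Define $F$ and $G$ on $(0,L)$ by

$$
F(\sigma)\,d\sigma=\tilde\kappa(t)\tilde R(t,0)\,dt,\qquad G(\sigma)\,d\sigma=q(t)^2\tilde R(0,t)\,dt,
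$$

and extend them by zero. The function $F$ is integrable away from $0$. The function $G$ is positive on $(0,L)$ and integrable away from $L$. Eq. (12) says that all moments of the integrable function

$$
\Gamma(\rho)=\int F(\sigma+\rho)\,G(\sigma)\,d\sigma,\qquad 0<\rho<L,
$$

vanish. Hence $\Gamma=0$ almost everywhere.

Suppose $F\ne0$, and let $b=\sup\operatorname{supp}F>0$. For $\rho>b/2$, the function $\Gamma$ is the convolution of $F\,\mathbf 1_{[b/2,b]}$ with $G(-\,\cdot)\,\mathbf 1_{[-b/2,0]}$. By Titchmarsh's theorem the support of this convolution reaches $b$, a contradiction. So $\tilde\kappa$ vanishes on $(t_-,\infty)$, and in particular at $0$.

**Step 3: the test.** We have shown that $\dot w^f\to0$. After halting,

$$
z_l(t)-f_l(t)=\langle w_l^f(t_h),\,x(t)-x^f(t)\rangle+\langle w_l^f(t_h)-w_l^f(t),\,x^f(t)\rangle .
$$

The last term tends to zero uniformly on $[t_h,t_h+T]$. Since $x(t_h)=x^f(t_h)$ and the weights are bounded, Gronwall's inequality completes the proof. ∎

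The order of limits matters. At finite $N$, suppose the weights are initialized with independent centered entries of variance $\varsigma^2$, independently of the network, instead of at zero. Under the error-free rule, $\langle\dot w_l,u\rangle=\dot\phi-\langle v,\dot u\rangle$, and the random part of $v$ is transported isometrically. Averaging over the initial weights gives $\mathbb E|\dot w_l|^2\ge\varsigma^2|\dot u|^2/N$ at all training times.

## V. Weak and strong driving

We now verify the hypotheses of the two theorems. Rescaling $x$ by $\gamma$, time by $\gamma^{-2}$ and the input by $\gamma^3$, we set $\gamma=1$. The value of $\tilde C>0$ remains arbitrary. The stationary chaotic solution [10, 11] is then

$$
C^*(t,s)=\mu_*\operatorname{sech}^2\!\big(\mu_*(t-s)/2\big),\qquad \mu_*=\tfrac23 .
$$

### A. The undriven system

**Lemma 2.** *The solution $C^0$ of Eq. (3) with $z=0$ satisfies $0<C^0(t,s)\le Ke^{-c|t-s|}$. Moreover, $C^0(t+\theta,s+\theta)\to C^*(t,s)$ locally uniformly as $\theta\to\infty$.*

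*Proof.* Define a new time $\tau$ by $\dot\tau=\tilde C^{1/2}R(t,0)$ and $\tau(0)=0$. Write $C^0(t,s)=\dot\tau(t)\dot\tau(s)\,Q(\tau(t),\tau(s))$. Eq. (3) becomes

$$
Q(\tau,\tau')=1+\int_0^\tau\!\!\int_0^{\tau'}Q^2 .
$$

Its unique solution is $Q=V(\tau\tau')$, where $V$ is the solution of $(rV')'=V^2$ that is regular at the origin with $V(0)=1$.

We have $V'\ge1$ and $\big((rV')^2\big)'=\frac23r\,(V^3)'$. If $V$ existed for all $r$, these would give $dV/d\log r\ge\frac12V^{3/2}$ for large $r$, which is impossible. So $V$ diverges at a finite $r_*$. There $(rV')^2\sim\frac23r_*V^3$, and hence

$$
V(r)\sim\frac{6r_*}{(r_*-r)^2}.
$$

The relation $\ddot\tau=-\mu\dot\tau=-\dot\tau^3V(\tau^2)$ integrates to $1/\dot\tau=\tilde C^{-1/2}+\int_0^\tau V(\rho^2)\,d\rho$. Therefore $a(t)=\sqrt{r_*}-\tau(t)$ decreases to zero, with $-\dot a/a\to\frac23$. As both times grow,

$$
C^0(t,s)\sim\frac23\cdot\frac{4a(t)a(s)}{(a(t)+a(s))^2},
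$$

and a constant multiple of the right side bounds $C^0$ everywhere. Both claims follow. ∎

In the variables $\tau,\tau'$, the DMFT is thus a semilinear wave equation, and the chaotic state is its blow-up profile. We prove stability by combining a Liouville theorem with compactness, a standard strategy for such equations [18].

### B. The linearized equation

Linearize Eq. (3) around $C^*$, with the initial time sent to $-\infty$. A perturbation $D$ with diagonal $\delta(t)=D(t,t)$ obeys

$$
D(t,s)=\int_{-\infty}^t\!\int_{-\infty}^s e^{-\mu_*(t-t'+s-s')}\Big[2C^*D-\Big(\int_{t'}^t\delta+\int_{s'}^s\delta\Big)(C^*)^2\Big]ds'dt', \tag{13}
$$

where the kernels in the bracket are evaluated at $(t',s')$.

**Lemma 3.** *The only bounded, continuous, symmetric solution of Eq. (13) on $(-\infty,0]^2$ is $D=0$.*

*Proof.* Let $\mathcal L=(\partial_t+\mu_*)(\partial_s+\mu_*)$, so that $\mathcal LC^*=(C^*)^2$. By Eq. (13), $D$ is $C^1$ with a continuous mixed derivative, and

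$$
\mathcal LD-2C^*D=-\delta(t)(\partial_s+\mu_*)C^*-\delta(s)(\partial_t+\mu_*)C^* . \tag{14}
$$

We remove the right side by an infinitesimal change of time. Set $\nu(t)=\int_t^0e^{\mu_*(t-r)}\delta(r)\,dr$. This function is bounded, with $\nu(0)=0$ and $\mu_*\nu-\dot\nu=\delta$. Direct substitution shows that the bounded symmetric kernel

$$
D_\nu=(\nu(t)+\nu(s))\,C^*+\partial_tC^*\int_s^t\nu
$$

also solves Eq. (14).

Put $a=e^{-\mu_*t}$, $b=e^{-\mu_*s}$ and $D-D_\nu=ab\,W(a,b)$. On $[1,\infty)^2$,

$$
\partial_a\partial_bW=\frac{12\,W}{(a+b)^2},\qquad |W|\le\frac K{ab}.
$$

Every symmetric solution of this Euler–Poisson–Darboux equation has the form

$$
W=\sum_{j=0}^3\frac{c_j}{(a+b)^j}\big[U^{(3-j)}(a)+U^{(3-j)}(b)\big],\qquad(c_0,c_1,c_2,c_3)=(1,-12,60,-120). \tag{15}
$$

Indeed, the recursion $(j+1)c_{j+1}=(j(j+1)-12)c_j$ shows that (15) is a solution. Choose $U$ to solve

$$
\sum_jc_j(a+1)^{-j}U^{(3-j)}(a)=W(a,1)-\tfrac12W(1,1),\qquad U(1)=U'(1)=U''(1)=0 .
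$$

Then (15) matches $W$ on the characteristics $a=1$ and $b=1$, and these data determine the solution.

Multiply Eq. (15) by $(1+a/b)^3$ and let $b\to\infty$. The left side tends to zero. The terms containing derivatives of $U$ at $a$ tend to $U'''(a)$, and the remaining terms form a polynomial in $a$ of degree at most three. A pointwise limit of such polynomials is again one, so $U$ is a polynomial.

The monomial $a^i$ in $U$ contributes a homogeneous function of degree $i-3$ to $W$. The bound on $W$ along rays excludes the contributions with $i\ge2$, and the one with $i=1$ vanishes identically. Hence $W=\lambda(a+b)^{-3}$ for a constant $\lambda$.

On the diagonal this gives $\delta=2\mu_*\nu+\frac\lambda8e^{\mu_*t}$, that is, $\dot\nu+\mu_*\nu=-\frac\lambda8e^{\mu_*t}$. The only bounded solution is $\nu=-\frac{\lambda}{16\mu_*}e^{\mu_*t}$. Since $\nu(0)=0$, we obtain $\lambda=0$, $\nu=0$ and $D=0$. ∎

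### C. Stability under weak input

**Proposition 4.** *There are $\varepsilon_0,c,K>0$, depending only on $\tilde C$, such that the following hold for every continuous input $f$ with $\varepsilon=\sup|f|\le\varepsilon_0$.*

*(i) $|C(t,s)-C^0(t,s)|\le\varepsilon$ for all $t,s\ge0$.*

*(ii) If $f(t+\theta)\cdot f(s+\theta)=f(t)\cdot f(s)$ for some $\theta>0$ and all $t,s$, then $|\mu(t+\theta)-\mu(t)|\le Ke^{-ct}$.*

*(iii) Chaos persists under $f$, with $|Y(t,s)|\le Ke^{-c|t-s|}$.*

*Proof.* Write $\Phi[C,H]$ for the double integral in Eq. (3), with a kernel $H$ in place of $z(t')\cdot z(s')$ and with $R$ computed from the diagonal of $C$.

**A compactness statement.** We show that the following situation is impossible. There are continuous symmetric kernels $C_n,C_n',H_n$ on $[0,t_n]^2$, with $t_n\to\infty$ and $H_n\to0$ uniformly, and numbers $s_n\le t_n$ and $0\le\eta_n\to0$, such that:

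- (a) $C_n$ and $C_n'$ have diagonals at least $\mu_->0$, are bounded by $Ke^{-c|t-s|}+o(1)$, and converge locally uniformly to $C^*$ when the origin is moved to $(t_n,t_n)$.
- (b) With $D_n=C_n-C_n'$ and $d_n=|D_n(t_n,s_n)|>0$, we have $|D_n(t,s)|\le d_n\,e^{\eta_n(s_n-\min(t,s))}$.
- (c) The defect $D_n-\Phi[C_n,H_n]+\Phi[C_n',H_n]$ is $o(d_n)$ at $(t_n,s_n)$, and locally uniformly around $(t_n,t_n)$.

Write $RR$ for $R(t,t')R(s,s')$, and $R'R'$ for the same product computed from $C_n'$. Then

$$
\Phi[C_n,H_n]-\Phi[C_n',H_n]=\iint RR\,(C_n+C_n')D_n+\iint(RR-R'R')\big((C_n')^2+H_n\big). \tag{16}
$$

Evaluate this at $(t_n,s_n)$ and set $\ell=t_n-t'+s_n-s'$. By (a) and (b),

$$
|D_n(t',s')|\le d_ne^{\eta_n\ell},\qquad RR\le e^{-\mu_-\ell},\qquad|RR-R'R'|\le d_n\,\ell\,e^{(\eta_n-\mu_-)\ell}.
$$

Also $|t'-s'|\ge t_n-s_n-\ell$. With (a) and (c), these bounds give $1\le Ke^{-c(t_n-s_n)}+o(1)$. So $t_n-s_n$ stays bounded.

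Now move the origin to $(t_n,t_n)$. We have

$$
\partial_t\Phi=-\mu(t)\Phi+\int_0^sR(s,s')\,(C^2+H)(t,s')\,ds',
$$

and similarly for $\partial_s\Phi$. The same bounds therefore show that the expression (16), divided by $d_n$, is locally equi-Lipschitz. A subsequence of $D_n/d_n$ converges locally uniformly to a kernel $D$ on $(-\infty,0]^2$ with $\sup|D|=1$. By dominated convergence, $D$ solves Eq. (13). This contradicts Lemma 3.

**Part (i).** Suppose it fails for inputs $f_n$ with $\varepsilon_n\to0$, and set $H_n(t,s)=f_n(t)\cdot f_n(s)$. Let $t_n$ be the first time at which $|C_n-C^0|$ reaches $\varepsilon_n$ on $[0,t_n]^2$, say at $(t_n,s_n)$. On bounded time intervals, Gronwall's inequality in Eq. (3) gives $C_n-C^0=O(\varepsilon_n^2)$. Hence $t_n\to\infty$.

Take $C_n'=C^0$ and $\eta_n=0$, so that $d_n=\varepsilon_n$ and (b) holds. Lemma 2 gives (a). The defect in (c) is $O\big(d_n(t+s)e^{-\mu_-(t+s)}+d_n^2\big)$. This is the excluded situation.

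**Part (ii).** We prove the stronger bound

$$
|C(t+\theta,s+\theta)-C(t,s)|\le Ke^{-c\min(t,s)}.
$$

If no constants work, there are inputs with $\varepsilon_n\le1/n$, and shifts $\theta_n$, for which the left side reaches $n\,e^{-\min(t,s)/n}$. Let this first happen at $(t_n,s_n)$, with $s_n\le t_n$. Since $C$ is bounded, $s_n\to\infty$.

Take for $C_n$ and $C_n'$ the shifted and unshifted kernels, and set $\eta_n=1/n$. Then (b) holds with $d_n=ne^{-s_n/n}$, and (a) follows from (i) and Lemma 2. Because $H_n$ is invariant under the shift, both kernels satisfy $C=\Phi[C,H_n]+O(e^{-\mu_-\min(t,s)})$. This gives (c), and again a contradiction.

**Part (iii).** By (i) and Lemma 2, $\mu\ge\mu_->0$. The projection $p$ solves $\dot p=-\mu p+B(p,p)+f$ with $p(0)=0$. For small $\varepsilon$ this gives $|p|\le2\varepsilon/\mu_-$, and so $Y(t,t)\ge\mu_-/2$.

With $P(t,s)=\langle p(t),p(s)\rangle$, we have

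$$
Y=\tilde C\,R(t,0)R(s,0)+\iint RR\,(C+P)\,Y .
$$

Here $|C+P|\le Ke^{-c|t-s|}+K\varepsilon$, and we may take $c\le\mu_-/2$. Let $S$ be the supremum of $e^{c|t-s|}|Y|$ over $[0,t_1]^2$. Since $Y$ is bounded, $S\le K+K\varepsilon S$. For small $\varepsilon$, this bounds $S$ independently of $t_1$. ∎

### D. Examples

**Theorem 3.** *Fix any $\gamma>0$ and $\tilde C>0$.*

*(a) Let $k=2$, $\omega>0$ and $f(t)=A(\cos\omega t,\sin\omega t)$. There are $0<A_-<A_+$ with the following properties. For $A\ge A_+$, the target is realizable and entrains the network, so Theorem 1 applies. For $0<A\le A_-$, the target is realizable and chaos persists, so Theorem 2 applies.*

*(b) Let $k=1$. There are nonconstant periodic targets to which Theorem 2 applies. It also applies to every sufficiently small constant target.*

*Proof of (a).* We keep the normalization $\gamma=1$. For two solutions with the same input, we use $B(x,x)-B(x',x')=B(x+x',x-x')$ and

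$$
\langle|x|^2x-|x'|^2x',\,x-x'\rangle\ge\tfrac12(|x|^2+|x'|^2)\,|x-x'|^2 .
$$

These give

$$
\frac{d}{dt}\log|x-x'|\le2-\tfrac14\big(|x|^2+|x'|^2\big). \tag{17}
$$

For large $A$, the ball $|x|\le2A^{1/3}$ contains $x_0$, and the flow points strictly inward on its boundary. The complex overlap $m=\langle e_1,x\rangle+i\langle e_2,x\rangle$ satisfies

$$
\dot m+\mu m=Ae^{i\omega t}. \tag{18}
$$

Multiply by $e^{-i\omega t}$ and integrate over one period. Every solution in the ball obeys $AT\le2A^{1/3}(2+2\pi+\int\mu)$, so $\int\mu\to\infty$ with $A$. By Eq. (17), the period map is then a strict contraction of the ball. This proves entrainment.

A rotation of the plane spanned by $e_1,e_2$ extends to an isometry of $\mathcal H$ that commutes with $B$. Rotating $x^f(t+\theta)$ by the angle $-\omega\theta$ gives another solution in the ball with the same input. Contraction therefore yields $|\mu(t+\theta)-\mu(t)|\le Ke^{-ct}$, uniformly in $\theta>0$. For small $A$, Proposition 4 gives the same estimate, together with the persistence of chaos.

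In both ranges, $\mu$ thus converges exponentially to some $\mu_\infty>0$. By Eq. (18), $(\mu_\infty+i\omega)m-Ae^{i\omega t}$ decays exponentially. The real and imaginary parts of $(\mu_\infty+i\omega)m$ are the required readouts.

*Proof of (b).* For a small constant target, the argument just given applies with $\omega=0$. For a periodic example, consider the auxiliary planar system

$$
\dot m=(\lambda-\chi(t))\,m-n,\qquad\dot n=-\chi(t)\,n+m^2 . \tag{19}
$$

At $\chi=\mu_*$ and $\lambda=2\mu_*$, it reduces to $\ddot m=\mu_*^2m-m^2$ and conserves $I=\mu_*mn-n^2/2-m^3/3$. Closed orbits surround $(\mu_*^2,\mu_*^3)$, and their period diverges at the homoclinic loop. Choose one at which the period has nonzero derivative with respect to $I$, and call its period $T$.

Regard the displacement after time $T$ as a function of $\lambda$ and of the initial point on a transversal. Varying the initial point displaces the endpoint along the flow at a nonzero rate. Varying $\lambda$ changes $I$ at the rate $-\oint m\,dn\ne0$. The Jacobian is therefore invertible.

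By the implicit function theorem, Eq. (19) has a $T$-periodic solution, for a suitable $\lambda$, whenever $\chi$ lies in a small closed ball $\mathcal B$ around $\mu_*$ in $C(\mathbb R/T\mathbb Z)$. The function

$$
\zeta_\chi=\lambda m-n=\dot m+\chi m
$$

depends continuously on $\chi$. If $\mathcal B$ is small enough, it is uniformly bounded and nonconstant.

Drive the network with $f=\varepsilon\zeta_\chi$. By Proposition 4, $\mu(t+jT)$ converges as $j\to\infty$, exponentially and uniformly in $\chi$, to a periodic function $\Psi(\chi)$ within $K\varepsilon$ of $\mu_*$. The map $\Psi$ is a uniform limit of continuous maps, and its image is equi-Lipschitz. For small $\varepsilon$ it maps $\mathcal B$ into itself. Schauder's theorem gives a fixed point $\chi=\Psi(\chi)$.

For this $\chi$, the difference $\mu-\chi$ decays exponentially. Comparing Eqs. (1) and (19), the overlaps $\langle e_1,x^f\rangle$ and $\langle B(e_1,e_1),x^f\rangle$ approach $\varepsilon m$ and $\varepsilon^2n$ exponentially. So $f$ is realized by

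$$
w^*=\lambda e_1-\varepsilon^{-1}B(e_1,e_1).
$$

Finally, $\dot f$ is Lipschitz because $\chi$ is, and chaos persists by Proposition 4. ∎

For a constant target $f_0$, Fournier and Urbani found that the driven fixed point is stable only for $g<g_c=(2f_0^2)^{1/6}/\sqrt3$. At fixed $g$, the ratio $g/g_c$ diverges as $f_0\to0$. Part (b) thus shows that this threshold does not limit learning in the sense of Theorem 2.

## VI. Conclusion and perspectives

We asked how far local FORCE training can be improved in the model of [1]. When a nonconstant analytic target entrains the network, no local rule with bounded weights can make the total error arbitrarily small, apart from exceptional starting times. When chaos persists and the target is regular and realizable, the simplest error-free rule already does so. For circular motion a correct readout exists in both regimes, so the difference lies in the learning dynamics.

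Several questions are not settled here.

1. *Intermediate amplitudes.* We verified the hypotheses only for weak and for strong input. It is natural to ask whether the lower bound fails exactly where entrainment is lost. We also do not know whether exceptional starting times occur in Theorem 1, and we have not excluded that $t_0=0$ is one.

2. *The speed of learning.* The compactness argument behind Theorem 2 gives no rate. A quantitative version would show how the training time behaves as the chaotic fluctuations vanish.

3. *Long tests and finite size.* Theorem 2 concerns fixed test windows, with $N\to\infty$ taken first. It does not assert that the learned output is an attractor of the closed loop.

4. *Rules with memory.* FORCE-II and rules with eligibility traces are not of the form (4). How much memory a rule needs in order to avoid Theorem 1 is open.
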